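# Vanishing Change in Training Loss Without Martingales: A Contraction Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short deterministic proof of the main theorem of Zhang, Li, Sra and Jadbabaie (2022). The theorem concerns a deep network trained on the cross-entropy loss by SGD with weight decay. It states that the weights stay in an explicit compact set, and that the change in loss averaged over $n$ steps is $O(\log(1/\delta)/\sqrt n)$ with probability $1-\delta$. We observe that on this set every minibatch update shrinks the norm of the weights by a fixed factor. The theorem then follows by summing a geometric series, with no martingale or concentration inequality. The conclusion is also stronger: the rate is $O(1/n)$ for every sequence of minibatches. We further discuss what this means for the invariant measure view of training.

## 1 Introduction

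Nonconvex optimization theory usually measures progress by the gradient norm. In large neural networks, however, the training loss can level off while the gradient norm stays far from zero. Zhang et al. (2022) documented this on ImageNet and WT103, and proposed to study the empirical distribution of the iterates instead. Their main result (Theorem 4.3 there) says that one SGD step changes the mean loss under this distribution by a vanishing amount. It needs neither global smoothness nor global Lipschitzness of the training loss.

Their proof has a deterministic part and a probabilistic part. The first confines the weights to a ball and bounds the loss on it. The second (their Theorem B.1) splits the averaged change into a boundary term and a martingale, bounds the sub-Gaussian norms of the increments, and applies the inequality of Hoeffding (1963) and Azuma (1967). The purpose of the second part is to show that the individual changes cancel. This leads us to ask: *under the hypotheses of the theorem, is any cancellation needed?*

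It is not, because the changes are absolutely summable. Our contributions are the following.

- We prove the theorem on its whole parameter range using norm inequalities and one geometric series. The complete proof is Appendix A, and it invokes no outside result.
- The same proof improves the rate to $O(1/n)$, removes the failure probability, and allows arbitrary minibatches, including reshuffled or adversarial ones.
- It also identifies the limit. Under these hypotheses the weights converge to the origin, which is a stationary point.

### 1.1 Related work

The closest work is Zhang et al. (2022), whose proof is the only earlier one we know of. The layerwise bounds on activations and gradients, and the idea of comparing them with weight decay, come from their Appendix E. We rederive these bounds and keep one factor that they discard. Chandramoorthy et al. (2022) and Park and Yun (2025) develop the ergodic viewpoint further, the former for generalization and the latter for training diagnostics.

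Another line of work studies the collapse of weights to zero. Ziyin et al. (2022) show that weight decay makes the origin a local minimum for linear networks with at least two hidden layers, and note that common initializations can fall in its basin. Kim (2026, Theorem 36) proves local minimality for homogeneous networks of degree greater than two. Thus attraction to the origin is a known phenomenon, and dominating a higher-order term by a linear contraction is the classical Lyapunov stability argument. What we add is that the contraction holds for every minibatch on the entire closed ball of Zhang et al., and that it replaces the probabilistic part of their proof.

## 2 A motivating example: three layers + two labels

Consider a linear network with input $x=1$ and weights
$$W_0=W_1=u,\qquad W_2=\tfrac{u}{\sqrt2}(1,-1)^\top .$$
Take weight decay $\gamma=\sqrt2$ and step size $\eta=1/\gamma$. The largest ball that the theorem allows is then $|u|\le1$. An SGD step on one example preserves this form of the weights and acts by
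$$u\mapsto \frac{s\,u^2}{1+e^{s\sqrt2\,u^3}},$$
where $s=\pm1$ encodes the label.

Bounding the denominator below by $1$ shows that $[-1,1]$ is invariant. This is the original estimate, and it leaves room for persistent random motion on the boundary. But on this interval the denominator is at least $1+e^{-\sqrt2}$. Hence every step multiplies $|u|$ by at most $0.81$, whichever label is drawn.

The gain comes from the fact that bounded logits always give the correct label some probability. This holds for every network considered below.

## 3 Convergence without concentration

We use the setting of Zhang et al. The network has weights $\theta=(W_0,\dots,W_{L-1})$ and computes
$$x_0=x,\qquad x_{l+1}=\sigma_{l+1}(W_lx_l),\qquad f(x,\theta)=x_L\in\mathbb R^d,$$
where $d\ge2$ and $\sigma_L$ is the identity. Each example $(x,y)$ in the training set $S$ has $\|x\|_2\le1$ and $y\in[d]$. We write
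$$\|\theta\|:=\max_l\|W_l\|_{\rm op},\qquad C_w:=\{\theta:\|\theta\|\le w\}.$$

The training loss $L_S(\theta)$ is the average over $S$ of $\ell(f(x,\theta),y)$, where
$$\ell(z,y)=\log\sum_j e^{z_j}-z_y,\qquad \nabla_z\ell(z,y)=p-e_y,\qquad p_j=\frac{e^{z_j}}{\sum_k e^{z_k}} .$$
The source prints $\ell$ with the opposite sign, and Theorem 3.2 and its proof hold for either sign. Let $c_\ell$ be any global Euclidean Lipschitz constant of $\ell$ in $z$. Letting $p$ approach $e_j$ for some $j\ne y$ shows that
$$c_\ell\ge\sqrt2. \tag{1}$$
The value obtained by Zhang et al. is $c_\ell=\sqrt2$.

For a minibatch $B$, let $g_B(\theta)$ be the average of the backpropagated gradients of its examples. SGD with step size $\eta$ and weight decay $\gamma$ is
$$\theta_{t+1}=F_{B_t}(\theta_t),\qquad F_B(\theta):=(1-\eta\gamma)\theta-\eta\,g_B(\theta).$$
With the empirical measure $\mu_n=\frac1n\sum_{t=1}^n\delta_{\theta_t}$, the quantity to be bounded is
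$$\Delta_n:=\mathbb E_{\theta\sim\mu_n}\big[L_S(\theta)-L_S(F(\theta))\big]=\frac1n\sum_{t=1}^n\big[L_S(\theta_t)-L_S(F_{B_t'}(\theta_t))\big].$$
Here $B'_t$ is the minibatch that the random map $F$ uses at $\theta_t$. One may take $B'_t=B_t$ (in which case the sum telescopes), draw $B'_t$ afresh, or average over it. Our bound is uniform over all choices of the $B'_t$, so it covers all three readings.

### 3.1 Summable change in neural network training

We keep the original assumption on the activations.

**Assumption 3.1.** Every $\sigma_l$ acts coordinatewise, vanishes at $0$, and is (sub)differentiable and $c_\sigma$-Lipschitz.

In particular, the (sub)derivatives used in backpropagation have absolute value at most $c_\sigma$. We can now state the result.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $L\ge2$ and $0<\eta\le1/\gamma$, and let $\theta_0\in C_w$, where $w>0$ satisfies*
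$$c_\ell\,c_\sigma^L\,w^{L-2}\le\gamma. \tag{2}$$
*Put $R=(c_\sigma w)^L$ and $\varepsilon=e^{-2R}/d$. Then for all sequences of minibatches $(B_t)$ and $(B_t')$,*
$$\|\theta_t\|\le(1-\varepsilon\eta\gamma)^t\,w\qquad(t\ge0), \tag{3}$$
$$V:=\sum_{t=0}^\infty\big|L_S(\theta_t)-L_S(F_{B'_t}(\theta_t))\big|\le\frac{2Lc_\ell R}{\varepsilon}. \tag{4}$$
*In particular, every iterate lies in $C_w$, and $|\Delta_n|\le V/n=O(1/n)$.*

For $L\ge3$, condition (2) is exactly the original condition $w\le(\gamma/(c_\ell c_\sigma^L))^{1/(L-2)}$, with equality allowed. Moreover, $1/n\le\log(1/\delta)/\sqrt n$ for all $n$ when $\delta\le1/e$, and for all large $n$ when $\delta<1$ is fixed. Theorem 3.2 therefore contains Theorem 4.3 of Zhang et al. As in their proof, the constant does not depend on the step size, the widths, the data or the batch size.

The original statement tacitly assumes $L\ge3$. Its exponent is undefined for $L=2$, and for $L=1$ a single step from the origin can leave a small ball.

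The proof is in Appendix A. Its key step is that the correct label has probability at least $\varepsilon$ on $C_w$. This makes the gradient smaller than the weight decay term by a factor $1-\varepsilon$, which gives (3). The step lengths then decay geometrically, and so do the changes in loss.

## 4 Implications and open questions

In this section we identify the limit of training, sharpen the constant, and describe the scope of the argument. None of this is needed for Theorem 3.2.

### 4.1 Contraction gives existence of a limit

Zhang et al. point out that vanishing change does not by itself give a limit. For general dynamics, they obtain an invariant measure only along a subsequence. Under the hypotheses of their main theorem, the question has a complete answer.

**Corollary 4.1.** *In the setting of Theorem 3.2, we have $\theta_t\to0$, $g_S(\theta_t)\to0$ and $L_S(\theta_t)\to\log d$, all at geometric rates. The whole sequence $\mu_n$ converges weakly to $\delta_0$. For any minibatch distribution, $\delta_0$ is the only invariant probability measure on $C_w$.*

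The proof is in Appendix B. In this regime the loss stabilizes because the network tends to the uniform predictor. The corollary does not conflict with the experiments of Zhang et al. It shows that the behavior they observed lies outside the hypotheses of this particular theorem.

### 4.2 A finer summation leads to a smaller constant

The original argument gives a bound of order $M\sqrt{\log(2/\delta)/n}$, where $M=\log d+c_\ell R$. The constant in (4) is larger than $M$, because we used the same contraction factor at every step. Letting the factor improve as the weights shrink removes both the exponential and the factor $L$.

**Proposition 4.2.** *In the setting of Theorem 3.2 with $L\ge3$,*
$$V\le35\,c_\ell R\,(2R+\log d).$$

The proof is in Appendix C. For example, take $c_\ell=\sqrt2$ and any weight decay $\gamma\le\sqrt2$. Since $\sigma_L$ is the identity, $c_\sigma\ge1$, and so (2) forces $R\le1$. Hence $|\Delta_n|\le70M/n$ for every $n$. When $R$ is large, the original bound can be the smaller one for $n$ up to order $R^2$.

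### 4.3 Discussion

Zhang et al. also state a separate result for networks with batch normalization (their Theorem 4.4). We do not reprove it, and contraction can fail there. With batches of size one, a final normalization layer outputs its shift parameter $b$, which evolves by
$$b_{t+1}=(1-\eta\gamma)b_t-\eta\,(p(b_t)-e_{y_t}).$$
This sequence cannot converge unless the labels $y_t$ are eventually constant. The martingale argument remains useful for such dynamics, since it applies to any bounded observable.

For networks without normalization, a natural problem is to find an explicit compact invariant set on which SGD keeps moving. By Corollary 4.1, such a trajectory must never enter a ball satisfying (2).

## References

- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19:357–367, 1967.
- N. Chandramoorthy, A. Loukas, K. Gatmiry and S. Jegelka. On the generalization of learning algorithms that do not converge. arXiv:2208.07951, 2022.
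- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
- T. Kim. Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264, 2026.
- E.-J. Park and S. Yun. Description of the training process of neural networks via ergodic theorem: ghost nodes. arXiv:2507.01003, 2025.
- J. Zhang, H. Li, S. Sra and A. Jadbabaie. Neural network weights do not converge to stationary points: an invariant measure perspective. *ICML*, PMLR 162:26330–26346, 2022. arXiv:2110.06256.
- L. Ziyin, B. Li and X. Meng. Exact solutions of a deep linear network. *NeurIPS*, 2022. arXiv:2202.04777.

## A Proof of Theorem 3.2

*Proof.* **Every step contracts.** Let $r=\|\theta\|\le w$ and fix an example $(x,y)$. Each layer fixes $0$ and is $c_\sigma r$-Lipschitz, so $\|x_l\|_2\le(c_\sigma r)^l$. The logits therefore lie in $[-R,R]$, which gives $p_y\ge\varepsilon$. Using $\sum_{j\ne y}p_j=1-p_y$ and (1),
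$$\|p-e_y\|_2^2=(1-p_y)^2+\sum_{j\ne y}p_j^2\le2(1-p_y)^2\le(1-\varepsilon)^2c_\ell^2 .$$

The gradient of this example with respect to $W_l$ is
$$D_{l+1}W_{l+1}^\top D_{l+2}\cdots W_{L-1}^\top D_L\,(p-e_y)\,x_l^\top,$$
where $D_s$ is the diagonal matrix of (sub)derivatives of $\sigma_s$. There are $L-l$ factors $D_s$, each of norm at most $c_\sigma$, and $L-l-1$ factors $W_s^\top$, each of norm at most $r$. Multiplying the norms, averaging over any minibatch $B$, and applying (2), we get
$$\|g_B(\theta)\|\le(1-\varepsilon)\,c_\ell c_\sigma^Lr^{L-1}\le(1-\varepsilon)\gamma r. \tag{5}$$
Since $\eta\gamma\le1$, the triangle inequality gives
$$\|F_B(\theta)\|\le(1-\varepsilon\eta\gamma)\|\theta\|,\qquad\|F_B(\theta)-\theta\|\le2\eta\gamma\|\theta\|. \tag{6}$$
Iterating the first inequality proves (3).

**The changes are summable.** Let $\|\theta\|,\|\theta'\|\le r$. Replacing $W_l$ by $W_l'$ moves $x_{l+1}$ by at most $c_\sigma(c_\sigma r)^l\|\theta-\theta'\|$, and each of the $L-l-1$ later layers is $c_\sigma r$-Lipschitz. Replacing the $L$ matrices one at a time therefore gives
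$$|L_S(\theta)-L_S(\theta')|\le Lc_\ell c_\sigma^Lr^{L-1}\|\theta-\theta'\|. \tag{7}$$
By (7) with $r=w$, followed by (6) and (3),
$$V\le Lc_\ell c_\sigma^Lw^{L-1}\cdot2\eta\gamma\,w\sum_{t\ge0}(1-\varepsilon\eta\gamma)^t=\frac{2Lc_\ell R}{\varepsilon}.\qquad\blacksquare$$

## B Proof of Corollary 4.1

*Proof.* Since $L_S(0)=\log d$, the three geometric limits follow from (3), (5) and (7). For continuous $\phi$ we have $\phi(\theta_t)\to\phi(0)$, so the averages $\mu_n(\phi)$ also tend to $\phi(0)$.

By (6), every $F_B$ fixes $0$, so $\delta_0$ is invariant. If $\mu$ is any invariant probability measure on $C_w$, then
$$\mathbb E_{\theta\sim\mu}\|\theta\|=\mathbb E_{\theta\sim\mu,\,B}\|F_B(\theta)\|\le(1-\varepsilon\eta\gamma)\,\mathbb E_{\theta\sim\mu}\|\theta\|,$$
which forces $\mu=\delta_0$. $\blacksquare$

## C Proof of Proposition 4.2

*Proof.* Write
$$h=\eta\gamma,\qquad u_t=\|\theta_t\|/w,\qquad a_t=(1-\varepsilon)u_t^{L-2},\qquad H=1-(1-h)^{L-2}.$$
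All four numbers lie in $[0,1]$. By (2) and the first inequality in (5), $\|g_B(\theta_t)\|\le\gamma a_t\|\theta_t\|$. Hence
$$u_{t+1}\le u_t\big[(1-a_t)(1-h)+a_t\big].$$
Convexity of $s\mapsto s^{L-2}$ then gives $a_{t+1}\le a_t\,[1-H(1-a_t)]$. Rearranging and using $1+s\ge2^s$ on $[0,1]$,
$$1-a_{t+1}\ge(1-a_t)(1+Ha_t)\ge(1-a_t)\,2^{Ha_t}.$$
Since $1-a_0\ge\varepsilon$ and $1-a_t\le1$ for all $t$, it follows that
$$H\sum_{t\ge0}a_t\le\log_2(1/\varepsilon). \tag{8}$$

Both $\theta_t$ and $F_{B'_t}(\theta_t)$ have norm at most $wu_t$, so their network outputs have norm at most $Ru_t^L$. Their losses thus differ by at most $2c_\ell Ru_t^L$. By (6) and (7) with $r=wu_t$, they also differ by at most $2c_\ell Ru_t^L\cdot Lh$. Therefore
$$V\le2c_\ell R\,\min(1,Lh)\sum_{t\ge0}u_t^L .$$

We have $u_t^L\le2a_t$ because $\varepsilon\le1/2$. Since $L\ge3$, we also have
$$H\ge1-e^{-(L-2)h}\ge\tfrac12\min\big(1,(L-2)h\big)\ge\tfrac16\min(1,Lh).$$
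Combining these bounds with (8) yields
$$V\le24\,c_\ell R\log_2(1/\varepsilon)\le35\,c_\ell R\,(2R+\log d).\qquad\blacksquare$$
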